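\documentclass[10pt,a4paper]{article}
\usepackage{fullpage,framed,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\K}{\mathcal K}

\begin{document}
\title{Sharp Lower Error Bounds for Augmented Subspace and Block Krylov Methods Started from a Linear Coarse Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, lower error bounds are derived for a class of elliptic eigensolvers which contains the augmented subspace method. These solvers start from the linear finite element space on a quasi-uniform mesh of size $H$, form linear combinations freely, and perform $\ell$ rounds of solves on a fine mesh of size $h$. Round $j$ has one shift $\sigma_j$ and any number of right-hand sides. If $h\le c_\ell H$, then for every fine eigenpair with $\lambda H^2\le1$ the energy error is at least
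$c_\ell\sqrt\lambda H\prod_{j}\min\{1,H^2|\lambda-\sigma_j|\}$.
This holds for every Lipschitz diffusion matrix and every bounded density, both uniformly positive. For $H^2$-regular problems and small $\lambda H^2$, the bound is attained up to a factor depending on $\ell$. Hence, without shifts, neither more right-hand sides nor more memory can improve the second order rate of the augmented subspace method. If in addition the density is Lipschitz and $h\le H^2$, we determine up to a constant factor how many unshifted rounds are needed to reduce the error to a power of $h$.

\medskip\noindent{\bf Keywords.} eigenvalue problem, augmented subspace method, two-grid method, rational Krylov space, lower bound.

\noindent{\bf AMS subject classifications.} 65N25, 65N30, 65F15.
\end{abstract}

\section{Introduction}
Elliptic eigenvalue problems lead to very large matrices, and the cost of an eigensolver is governed by the work it does in the finest space. General purpose solvers, such as restarted Krylov methods \cite{Sorensen} and LOBPCG \cite{Knyazev}, keep all their search vectors there. Two-grid methods move the eigenvalue computation to a coarse space $V_H$ and leave only linear problems in the fine space $V_h$. The scheme of Xu and Zhou \cite{XuZhou} solves once with the stiffness matrix, and the accelerated schemes \cite{HuCheng,YangBi} solve with a shifted matrix. The augmented subspace method \cite{LinXie,XZO,XXZ} adds the solution to $V_H$, solves the eigenvalue problem in the enlarged space, and repeats. A related iteration with Rayleigh quotient shifts is studied in \cite{VP}. Dang, Wang, Xie and Zhou \cite{DWXZ} proved that each step of the augmented subspace method reduces the energy error by a factor $O(\eta_a^2(V_H))$, where $\eta_a(V_H)$ is the Aubin--Nitsche constant of $V_H$. This was extended to the Crouzeix--Raviart element in \cite{GWXZ}. For linear coarse elements and an $H^2$-regular problem, $\ell$ steps from the coarse eigenfunction thus give the error $O(H^{2\ell+1})$.

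The method uses one right-hand side per eigenpair and discards its old iterates. One could instead solve in parallel for all coarse basis functions, keep every result, and repeat, possibly with shifts $\sigma_1,\dots,\sigma_\ell$. This produces a block rational Krylov space $\K_\ell$ of dimension up to $(\ell+1)\dim V_H$. Our purpose is to find out how much can be gained in this way. For a normalized eigenpair $(\lambda,u)$ of the fine problem, we prove
\begin{equation}\label{main}
\inf_{y\in\K_\ell}\|u-y\|_a\ \approx\ \sqrt\lambda\,H\prod_{j=1}^\ell\min\{1,\,H^2|\lambda-\sigma_j|\}.
\end{equation}
The lower bound requires $\lambda H^2\le1$ and $H/h$ above a threshold depending on $\ell$. Some such threshold is necessary. The upper bound requires $\eta_a(V_H)\lesssim H$ and small $\lambda H^2$. The constants depend on $\ell$, but not on the mesh sizes, the shifts, the eigenpair or any spectral gap.

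Without shifts, the right-hand side of \eqref{main} is $(\lambda H^2)^{\ell+1/2}$. So the order $2\ell+1$ of \cite{DWXZ} is the best possible for the whole class, on each individual problem. In particular, one round of unshifted solves can give the accuracy $O(h)$ only if $H\lesssim h^{1/3}$. We also track the dependence on $\ell$. For a regular problem with Lipschitz density, a fixed eigenvalue index, small $H$ and $h\le H^2$, the least number of unshifted rounds giving the accuracy $h$ has the order $\log(1/h)/(\log(1/H)+\log\log(1/h))$.

For $\ell=0$, \eqref{main} is a lower bound for piecewise linear approximation, of the kind proved in \cite{LXX}. For $\ell\ge1$, the works above give upper bounds. The lower bounds in \cite{SER,BN} allow arbitrary matrix-vector products, but they concern specially constructed matrices and no coarse space. We know of no earlier lower bound for $\K_\ell$ with $\ell\ge1$. Our proof uses the kinks of coarse functions, which bound their high frequency part from above and from below. The main task is to exclude cancellation among the $\ell+1$ coarse functions that generate an element of $\K_\ell$. For this we borrow two classical tools, the central index of a power series \cite{Hayman} and wave packet quasimodes. The upper bounds adapt the duality argument of \cite{DWXZ}.

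The paper is arranged in the following way. Section 2 describes the discretization and the properties of the coarse space. Section 3 contains the lower bound and the matching upper bounds. Section 4 gives better constants for the Laplacian and counts the rounds. Section 5 concludes.

\section{Finite element discretization and the coarse space}
Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded polyhedral Lipschitz domain. On $V=H_0^1(\Omega)$ we consider
\[
a(v,w)=\int_\Omega\mathcal A\nabla v\cdot\nabla\bar w,\qquad b(v,w)=\int_\Omega\rho\,v\bar w,
\]
with the norms $\|\cdot\|_a$ and $\|\cdot\|_b$. As in \cite{DWXZ}, $\mathcal A\in W^{1,\infty}(\Omega)^{d\times d}$ is real, symmetric and uniformly positive definite, and $\rho\in L^\infty(\Omega)$ is uniformly positive. Functions are complex valued unless they are called real. The eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of $a$ with respect to $b$ satisfy $\lambda_m\ge cm^{2/d}$. We write $\|\cdot\|_0$ for the $L^2$ norm and $|\cdot|_m$ for the $H^m$ seminorm.

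Let $V_H\subset V$ be the linear finite element space on a shape-regular, quasi-uniform simplicial mesh $\mathcal T_H$ of size $H$. The fine space is a finite dimensional space with a real basis and $V_H\subset V_h\subset V$. We assume only that
\begin{equation}\label{approx}
\inf_{w_h\in V_h}\big(\|w-w_h\|_0+h|w-w_h|_1\big)\le Ch^2|w|_2,\qquad\forall w\in C_0^\infty(\Omega).
\end{equation}
This holds for Lagrange elements of any degree on any shape-regular simplicial refinement of size $h$ \cite{BS}. Unless stated otherwise, the positive constants $c$, $C$ and those hidden in $\lesssim$, $\approx$ depend only on $\Omega$, $\mathcal A$, $\rho$, the regularity constants of $\mathcal T_H$ and the constant in \eqref{approx}, and on the constant in \eqref{reg} below when that is assumed.

Define $A_h:V_h\to V_h$ by $b(A_hv,w)=a(v,w)$ for all $w\in V_h$. It is self-adjoint for both $a$ and $b$, and its eigenvalues satisfy $\bar\lambda_{m,h}\ge\lambda_m$. Throughout, $(\lambda,u)$ is a real eigenpair of $A_h$:
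\[
A_hu=\lambda u,\qquad\|u\|_a=1,\qquad\|u\|_b=\lambda^{-1/2}.
\]
Let $\delta_a(z,X)$ and $\delta_b(z,X)$ be the distances from $z$ to a space $X$ in the two norms. By duality, the quantity $\eta_a(V_H)$ of \cite{DWXZ} equals
\begin{equation}\label{eta}
\eta=\sup\{\|w\|_b/\|w\|_a:\ 0\ne w\in V,\ w\perp_aV_H\}.
\end{equation}
Let $\mathcal P_H$ be the $a$-orthogonal projection onto $V_H$. For $z\in V_h$ and $w=z-\mathcal P_Hz$ we have $\|w\|_a^2=b(A_hz,w)$. Therefore
\begin{equation}\label{jackson}
\delta_a(z,V_H)\le\eta\|A_hz\|_b,\qquad\forall z\in V_h.
\end{equation}
Some upper bounds will use the regularity assumption
\begin{equation}\label{reg}
\eta\le CH,
\end{equation}
which holds when $\Omega$ is convex. The lower bounds do not use it.

The next lemma is \cite[Lemma 3.3]{XZO}, in the form of \cite[Lemma 2.3]{DWXZ}, applied to the pair $X\subset V_h$. The gaps appearing there are uniformly positive for small $H$, because the $m$-th Ritz value in $X$ lies between $\lambda_m$ and the $m$-th Ritz value in $V_H$.

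\begin{lemma}[\cite{XZO,DWXZ}]\label{ritz}
Let $\lambda_i$ be simple and $\lambda=\bar\lambda_{i,h}$. There are $H_0$ and $C$, depending also on $i$, with the following property. Let $H\le H_0$, let $V_H\subset X\subset V_h$ have a real basis, and let $\mathcal E_X$ be the $a$-orthogonal projection onto the $i$-th Ritz vector in $X$. Then
\[
\|u-\mathcal E_Xu\|_a\le C\delta_a(u,X),\qquad\|u-\mathcal E_Xu\|_b\le C\eta\|u-\mathcal E_Xu\|_a .
\]
\end{lemma}

We now measure the kinks of a function $v\in V_H$. Let $F$ be an interior facet between the cells $K_1$ and $K_2$, with unit normal $n_F$ pointing out of $K_1$. Put
\[
J_F(v)=n_F\cdot(\nabla v|_{K_1}-\nabla v|_{K_2}),\qquad
|v|_H^2=H^{d-2}\sum_F|J_F(v)|^2,\qquad\alpha_F=n_F\cdot\mathcal An_F .
\]
The tangential derivatives of $v$ do not jump, so integration by parts on each cell gives
\begin{equation}\label{green}
a(v,w)=\sum_FJ_F(v)\int_F\alpha_F\bar w-\int_\Omega(\operatorname{div}\mathcal A\cdot\nabla v)\,\bar w,\qquad\forall w\in V.
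\end{equation}
It is convenient to work with the scaled operator
\[
B=H^2A_h,\qquad\|B^{1/2}w\|_b=H\|w\|_a .
\]
Its spectral projection for a set $I\subset\mathbb R$ is denoted by $E(I)$.

\begin{lemma}\label{upperlem}
For $v\in V_H$ and $w\in V$, we have $\|v\|_a\le C|v|_H$ and
\begin{equation}\label{trace}
|a(v,w)|\le C|v|_H\Big(\|w\|_b+\big(H\|w\|_a\|w\|_b\big)^{1/2}\Big).
\end{equation}
Furthermore, if $t\ge1$ and $|\phi(z)|\le\min\{1,\sqrt{t/z}\}$ for all $z>0$, then
\begin{equation}\label{mult}
\|\phi(B)A_hv\|_b\le C_1t^{1/4}|v|_H .
\end{equation}
\end{lemma}
\begin{proof}
The trace inequality $\|w\|_{0,F}^2\le C(H^{-1}\|w\|_{0,K}^2+\|w\|_{0,K}|w|_{1,K})$ and the Cauchy--Schwarz inequality give
\[
\sum_F|J_F(v)|\int_F|w|\le C|v|_H\big(\|w\|_0^2+H\|w\|_0|w|_1\big)^{1/2}.
\]
Use \eqref{green} with $\mathcal A$ replaced by the identity and $w=v$. With the inverse inequality we get $|v|_1^2\le C|v|_H\|v\|_0$, and the Poincar\'e inequality yields $\|v\|_a\le C|v|_H$. In particular, $|\cdot|_H$ is a Hilbert norm on $V_H$. The volume term in \eqref{green} is now at most $C|v|_H\|w\|_b$, and \eqref{trace} follows.

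For $s\ge1$, let $w_s=E((0,s])A_hv$. Then $\|w_s\|_b^2=a(v,w_s)$ and $H\|w_s\|_a\le\sqrt s\|w_s\|_b$, so \eqref{trace} gives $\|w_s\|_b\le Cs^{1/4}|v|_H$. Since $\min\{1,t/z\}=\int_t^\infty\mathbf 1_{\{z\le s\}}\,ts^{-2}\,ds$, we obtain
\[
\|\phi(B)A_hv\|_b^2\le\int_t^\infty\|w_s\|_b^2\,ts^{-2}\,ds\le C\sqrt t\,|v|_H^2 .\qedhere
\]
\end{proof}

The estimate in the opposite direction comes from test functions concentrated near the facets.

\begin{lemma}\label{packet}
There is a constant $C_2\ge1$ with the following property. Let $0<\varepsilon\le1$ and $t\ge1$ satisfy
\begin{equation}\label{cond}
\varepsilon\sqrt t\ge C_2,\qquad H/h\ge C_2\sqrt t/\varepsilon .
\end{equation}
Then for each $v\in V_H$ there is $w\in V_h$ such that
\begin{equation}\label{test}
\|w\|_b+t^{-1/2}\|B^{1/2}w\|_b\le C,\qquad|a(v,w)|\ge c\,\varepsilon^{1/2}t^{1/4}|v|_H .
\end{equation}
If moreover $\rho\in W^{1,\infty}(\Omega)$ and $\varepsilon^2\sqrt t\ge1$, then $w$ can be chosen so that also
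\begin{equation}\label{quasi}
|b(\zeta,(B-t)w)|\le C\varepsilon t\big(\|\zeta\|_b+t^{-1/2}\|B^{1/2}\zeta\|_b\big),\qquad\forall\zeta\in V_h .
\end{equation}
\end{lemma}
\begin{proof}
We may assume $v\ne0$. Put $r=H/(\varepsilon\sqrt t)\le H/C_2$. By mesh regularity, the barycentres of the interior facets are the centres of disjoint balls of radius $cH$ in $\Omega$, each of which meets only its own facet. If $C_2$ is large, we can place in the ball of $F$ a number $\approx(H/r)^{d-1}$ of disjoint balls of radius $r$ with centres $y\in F$. Fix a smooth radial function $\chi\ge0$ with compact support in the open unit ball and $\chi(0)>0$. Define
\[
\psi_F(x)=\sum_y\chi\Big(\frac{x-y}r\Big)\cos\big(\xi_y\,n_F\cdot(x-y)\big),\qquad
\widetilde w=\frac1{\sqrt{Hr}\,|v|_H}\sum_FJ_F(v)\psi_F .
\]
For \eqref{test} alone take $\xi_y=0$. Under the additional assumptions take $\xi_y=H^{-1}(t\rho(y)/\alpha_F(y))^{1/2}$.

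In both cases the derivatives of $\psi_F$ of order $m\le2$ are bounded by $C(\sqrt t/H)^m$. The supports of the $\psi_F$ are disjoint and have measure at most $CH^{d-1}r$. Hence $|\widetilde w|_m\le C(\sqrt t/H)^m$ for $m=0,1,2$. Put $\theta=h\sqrt t/H\le\varepsilon/C_2$. By \eqref{approx}, there is $w\in V_h$ with
\begin{equation}\label{interp}
\|\widetilde w-w\|_b\le C\theta^2,\qquad H\|\widetilde w-w\|_a\le C\theta\sqrt t .
\end{equation}
This proves the first inequality in \eqref{test}.

The cosines equal one on $F$, so $\int_F\alpha_F\psi_F\ge cH^{d-1}$. The facet sum in \eqref{green} for $a(v,\widetilde w)$ is therefore real and at least
\[
c(H/r)^{1/2}|v|_H=c\,\varepsilon^{1/2}t^{1/4}|v|_H .
\]
The volume term is at most $C|v|_H$. By \eqref{trace} and \eqref{interp}, $|a(v,\widetilde w-w)|\le C\theta^{1/2}t^{1/4}|v|_H$. By \eqref{cond}, both errors are at most $CC_2^{-1/2}\varepsilon^{1/2}t^{1/4}|v|_H$, with $C$ independent of $C_2$. A large $C_2$ gives the second inequality in \eqref{test}.

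Under the additional assumptions, $r\le\varepsilon H$. On the ball with centre $y$ we have
\[
-H^2\operatorname{div}(\mathcal A\nabla\psi_F)-t\rho\psi_F
=(H^2\xi_y^2\alpha_F-t\rho)\psi_F+O\big(H^2(\xi_y+r^{-1})(1+r^{-1})\big).
\]
The factor $H^2\xi_y^2\alpha_F-t\rho$ vanishes at $y$, so it is $O(tr)=O(\varepsilon t)$. The last term is $O(\sqrt t\,H/r)=O(\varepsilon t)$. Consequently,
\[
|H^2a(\zeta,\widetilde w)-t\,b(\zeta,\widetilde w)|\le C\varepsilon t\|\zeta\|_b .
\]
By \eqref{interp}, replacing $\widetilde w$ with $w$ adds at most $C\theta\sqrt t\,H\|\zeta\|_a+C\theta^2t\|\zeta\|_b$. Since $\theta\le\varepsilon$, we obtain \eqref{quasi}.
\end{proof}

\section{Augmented subspace method and its lower error bounds}
A \emph{shift} is either a complex number $\sigma$ which is not an eigenvalue of $A_h$, or $\sigma=\infty$. Put $R(\sigma)=(A_h-\sigma)^{-1}$ and $R(\infty)=A_h$. We first state the augmented subspace method with shifts. For $\sigma_j=0$, it is the one-eigenpair method of \cite{DWXZ}, started in $V_H$ and with the Ritz pair selected by its index.

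\begin{framed}
\noindent{\bf Algorithm 1.} Augmented subspace method for the $i$-th eigenpair with real shifts
\begin{enumerate}
\item Compute the $i$-th Ritz pair $(\lambda^{(0)},u^{(0)})$ in $X_0=V_H$, and set $j=1$.
\item Solve the fine linear problem $\widehat u^{(j)}=R(\sigma_j)u^{(j-1)}$.
\item Compute the $i$-th Ritz pair $(\lambda^{(j)},u^{(j)})$ in $X_j=V_H+\operatorname{span}\{\widehat u^{(j)}\}$.
\item If $j<\ell$, increase $j$ by one and return to Step 2.
\end{enumerate}
\end{framed}

We compare it with all methods whose output lies in the block rational Krylov space (cf.\ \cite{Ruhe})
\begin{equation}\label{krylov}
\K_0=V_H,\qquad\K_j=\K_{j-1}+R(\sigma_j)\K_{j-1},\qquad j=1,\dots,\ell .
\end{equation}
We call one step of \eqref{krylov} a \emph{round}. A round applies one operator to any number of available vectors. Inner products, linear combinations, coarse solves and Rayleigh--Ritz steps are free, since they do not enlarge $\K_j$. Our lower bounds hold for all shift sequences, so the shifts may be chosen adaptively. Define
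\[
\gamma_j=\min\{1,H^2|\lambda-\sigma_j|\},\qquad\Theta_\ell=\sqrt\lambda\,H\prod_{j=1}^\ell\gamma_j,
\]
where $\gamma_j=1$ for $\sigma_j=\infty$.

For a polynomial $p(z)=\sum_{j=0}^\ell z^jp_j$ with coefficients $p_j\in V_H$, write $p(B)=\sum_{j=0}^\ell B^jp_j\in V_h$. The following lemma is the main step. It shows that the high frequency parts of the terms $B^jp_j$ cannot cancel.

\begin{lemma}\label{key}
There is a constant $C_3$ with the following property. Let $t_*=C_3^{\ell+1}$. If $\rho\in W^{1,\infty}(\Omega)$, one may instead take $t_*=C_3(\ell+1)^{20}$. If $H/h\ge t_*$, then every polynomial $p$ of degree at most $\ell$ with coefficients in $V_H$ satisfies
\begin{equation}\label{keyineq}
\|E([2,t_*])A_hp(B)\|_b\ge c\,4^{-\ell}|p(\nu)|_H,\qquad0\le\nu\le1 .
\end{equation}
\end{lemma}
\begin{proof}
We may assume $p\ne0$.

\emph{Bounded density.} Let $N\ge1$, $t\ge t_0:=\max\{2N,C_2^2\}$ and $H/h\ge C_2\sqrt t$. Put $\Pi=E([t/N,Nt])$. Given $v\in V_H$, take $w$ from Lemma \ref{packet} with $\varepsilon=1$. By \eqref{mult} and \eqref{test},
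\begin{align*}
|b(E((0,t/N))A_hv,w)|&\le C(t/N)^{1/4}|v|_H,\\
|b(E((Nt,\infty))A_hv,w)|&\le\|B^{-1/2}E((Nt,\infty))A_hv\|_b\|B^{1/2}w\|_b\le C(t/N)^{1/4}|v|_H .
\end{align*}
On the other hand, $|b(A_hv,w)|\ge ct^{1/4}|v|_H$. Fixing a large constant $N$, we obtain
\begin{equation}\label{window}
c_1t^{1/4}|v|_H\le\|\Pi A_hv\|_b\le C_1(Nt)^{1/4}|v|_H,\qquad\forall v\in V_H .
\end{equation}

Next we choose $t$ so that one term of $p(B)$ dominates on this window. Fix $D\ge2N$ with
\[
2C_1N^{1/4}\sum_{k\ge1}(N/D)^k\le c_1/2 .
\]
For $z>0$, let the central index $m(z)$ be the largest $j$ which maximizes $z^j|p_j|_H$. It is nondecreasing in $z$ and takes at most $\ell+1$ values. So it takes the same value $m$ at two consecutive points among $t_0D^{2s-1}$, $s=0,\dots,\ell+1$. These points are $t/D$ and $Dt$, where $t=t_0D^{2s}$ for some $0\le s\le\ell$. Using the point $t/D$ for $j<m$ and the point $Dt$ for $j>m$, we find
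\begin{equation}\label{central}
t^{j-m}|p_j|_H\le D^{-|j-m|}|p_m|_H,\qquad0\le j\le\ell .
\end{equation}
Take $C_3$ so large that $t_*\ge Nt_0D^{2\ell}$. Then $[t/N,Nt]\subset[2,t_*]$ and $H/h\ge t\ge C_2\sqrt t$, so \eqref{window} applies. On the range of $\Pi$, the norm of $B^{j-m}$ is at most $t^{j-m}N^{|j-m|}$. From \eqref{window} and \eqref{central},
\[
\|B^{-m}\Pi A_hp(B)\|_b\ge t^{1/4}|p_m|_H\Big(c_1-C_1N^{1/4}\sum_{j\ne m}(N/D)^{|j-m|}\Big)\ge\frac{c_1}2|p_m|_H .
\]
Thus $\|\Pi A_hp(B)\|_b\ge\frac{c_1}2(t/N)^m|p_m|_H$. Finally, \eqref{central} implies
\[
2^j|p_j|_H\le(t/N)^j|p_j|_H\le(t/N)^m|p_m|_H .
\]
Hence $|p(\nu)|_H\le2(t/N)^m|p_m|_H$, and \eqref{keyineq} follows.

\emph{Lipschitz density.} Put $n=\ell+2$, $\varepsilon=c_2n^{-5}$ and $t_0=\varepsilon^{-4}$, where the small constant $c_2\le1/C_2$ is fixed below. Take $C_3$ so large that $t_*\ge3t_0$. All assumptions of Lemma \ref{packet} then hold for each $t\in[t_0,3t_0]$.

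Let $x(z)=z/t_0-2$, and expand in the Chebyshev polynomials $T_j$:
\[
P(x):=(1-x^2)\,p\big(t_0(x+2)\big)=\sum_{j=0}^nT_j(x)v_j,\qquad v_j\in V_H .
\]
Choose $t\in[t_0,3t_0]$ to maximize $|P(x(t))|_H$, and put $v=P(x(t))$. Parseval's identity for $P(\cos\vartheta)$ gives
\begin{equation}\label{parseval}
\sum_{j=0}^n|v_j|_H^2\le2|v|_H^2 .
\end{equation}
Let $\phi_j(z)=T_j(x(z))$ on $[t_0,3t_0]$, extended continuously by constants on both sides. Let $\phi(z)=\max\{0,1-x(z)^2\}$. Since $P(\pm1)=0$, we have $\phi(z)p(z)=\sum_j\phi_j(z)v_j$ for all $z>0$. Applying this identity on each eigenspace of $B$, we get
\begin{equation}\label{split}
\phi(B)A_hp(B)=\sum_{j=0}^n\phi_j(B)A_hv_j=A_hv+(B-t)\sum_{j=1}^n\zeta_j,\qquad\zeta_j=g_j(B)A_hv_j .
\end{equation}
Here $g_j(z)=(\phi_j(z)-\phi_j(t))/(z-t)$ for $z\ne t$, and $g_j(t)=0$.

On $[-1,1]$ we have $|T_j|\le1$ and $|T_j'|\le j^2$. Therefore
\[
|g_j(z)|\le\min\Big\{\frac{j^2}{t_0},\frac2{|z-t|}\Big\}\le\frac{9j^2}{t+z}.
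\]
Both $t/(t+z)$ and $\sqrt{tz}/(t+z)$ are at most $\min\{1,\sqrt{t/z}\}$. So \eqref{mult} gives
\[
\|\zeta_j\|_b+t^{-1/2}\|B^{1/2}\zeta_j\|_b\le Cj^2t^{-3/4}|v_j|_H .
\]
Test \eqref{split} with the function $w$ which Lemma \ref{packet} provides for $v$ and $t$. By \eqref{test}, \eqref{quasi} and \eqref{parseval},
\[
|b(\phi(B)A_hp(B),w)|\ge c\,\varepsilon^{1/2}t^{1/4}|v|_H-C\varepsilon t^{1/4}\sum_{j=1}^nj^2|v_j|_H
\ge\big(c-C\varepsilon^{1/2}n^{5/2}\big)\varepsilon^{1/2}t^{1/4}|v|_H .
\]
We have $\varepsilon^{1/2}n^{5/2}=c_2^{1/2}$ and $\varepsilon^{1/2}t^{1/4}\ge1$. Moreover, $\|w\|_b\le C$ and $0\le\phi\le\mathbf 1_{[2,t_*]}$. A small $c_2$ thus gives $\|E([2,t_*])A_hp(B)\|_b\ge c|v|_H$.

Finally, $x(\nu)\in[-2,-3/2]$, where $|1-x^2|\ge1$ and $|T_j(x)|\le4^j$. By \eqref{parseval}, $|p(\nu)|_H\le|P(x(\nu))|_H\le C4^\ell|v|_H$. This proves \eqref{keyineq}.
\end{proof}

\begin{theorem}\label{lower}
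There is a constant $C_4$ with the following property. Let $\kappa_\ell=C_4^{\ell+1}$. If $\rho\in W^{1,\infty}(\Omega)$, one may instead take $\kappa_\ell=C_4(\ell+1)^{10}$. Assume $\ell\ge0$ and $H/h\ge\kappa_\ell^2$. Then for every eigenpair of $A_h$ with $\lambda H^2\le1$ and all shifts $\sigma_1,\dots,\sigma_\ell$,
\begin{equation}\label{lowerbound}
\delta_a(u,\K_\ell)\ge\kappa_\ell^{-2\ell-1}\,\Theta_\ell,\qquad
\delta_b(u,\K_\ell)\ge\kappa_\ell^{-2\ell-2}\,H\,\Theta_\ell .
\end{equation}
\end{theorem}
\begin{proof}
Take $C_4$ so large that $\kappa_\ell^2\ge t_*$, with $t_*$ from Lemma \ref{key}. Put $\nu=\lambda H^2$, $s_j=\sigma_jH^2$ and $q(z)=\prod_{\sigma_j\ne\infty}(z-s_j)$. Note that $q(\nu)\ne0$.

Let $y\in\K_\ell$ and $e=u-y$. By induction on \eqref{krylov}, there is a polynomial $p$ of degree at most $\ell$ with coefficients in $V_H$ such that
\begin{equation}\label{rep}
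q(B)y=p(B).
\end{equation}
If $|a(e,u)|\ge1/2$, then $\|e\|_a\ge1/2$ and $\|e\|_b\ge1/(2\sqrt\lambda)\ge H/2$. This suffices, because $\Theta_\ell\le1$. So assume $|a(e,u)|<1/2$, which implies $|a(y,u)|>1/2$.

First we test \eqref{rep} with $u$. This gives $q(\nu)a(y,u)=a(p(\nu),u)$. By \eqref{trace} and $\lambda H^2\le1$, the right-hand side is at most $C\lambda^{-1/2}|p(\nu)|_H$ in modulus. Hence
\begin{equation}\label{low}
|p(\nu)|_H\ge c\sqrt\lambda\,|q(\nu)| .
\end{equation}
Next we apply $E=E([2,t_*])$. Since $Eu=0$, \eqref{rep} gives $EA_hp(B)=-q(B)EA_he$. For $z\in[2,t_*]$ and finite $\sigma_j$,
\[
|z-s_j|\le t_*+|\nu-s_j|\le2t_*|\nu-s_j|/\gamma_j .
\]
Combining these facts with Lemma \ref{key} and \eqref{low}, and dividing by $|q(\nu)|$, we obtain
\[
\|EA_he\|_b\ge c\,(8t_*)^{-\ell}\sqrt\lambda\prod_{j=1}^\ell\gamma_j .
\]
The left-hand side is bounded by $\sqrt{t_*}H^{-1}\|e\|_a$ and also by $t_*H^{-2}\|e\|_b$. Thus \eqref{lowerbound} holds when $\kappa_\ell/\sqrt{t_*}$ exceeds a suitable constant, which a large $C_4$ ensures.
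\end{proof}

The next theorem gives the matching upper bound. Together with \eqref{reg} and Theorem \ref{lower}, it proves \eqref{main}.

\begin{theorem}\label{upper}
If $\lambda\eta^2\le1/4$, then for all shifts
\[
\delta_a(u,\K_\ell)\le\sqrt\lambda\,\eta\prod_{j=1}^\ell\min\{1,4\eta^2|\lambda-\sigma_j|\},\qquad
\delta_b(u,\K_\ell)\le\eta\,\delta_a(u,\K_\ell).
\]
\end{theorem}
\begin{proof}
Let $w_j$ be the error of the $a$-orthogonal projection of $u$ onto $\K_j$. Since $w_j\perp_aV_H$, the second estimate follows from \eqref{eta}. By \eqref{jackson}, $\|w_0\|_a\le\sqrt\lambda\eta$. Since $\|w_j\|_a\le\|w_{j-1}\|_a$, it remains to treat a round with $4\eta^2|\lambda-\sigma_j|\le1$. In this case $|\sigma_j|\eta^2\le1/2$.

Put $w'=(A_h-\bar\sigma_j)^{-1}w_j$. For $y\in\K_{j-1}$ we have $a(y,w')=a(R(\sigma_j)y,w_j)=0$. So \eqref{eta} applies to $w'$ as well, and
\[
\|w'\|_a^2=\bar\sigma_j\|w'\|_b^2+b(w_j,w')\le\tfrac12\|w'\|_a^2+\eta^2\|w_j\|_a\|w'\|_a .
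\]
Thus $\|w'\|_a\le2\eta^2\|w_j\|_a$. Moreover,
\[
\|w_j\|_a^2=a(u,w_j)=(\lambda-\sigma_j)a(u,w')=(\lambda-\sigma_j)a(w_{j-1},w').
\]
It follows that $\|w_j\|_a\le2\eta^2|\lambda-\sigma_j|\,\|w_{j-1}\|_a$.
\end{proof}

For a simple eigenvalue, one solve per round already reaches this accuracy, provided that the shifts avoid the rest of the spectrum.

\begin{theorem}\label{alg}
Assume \eqref{reg}. Let $\lambda_i$ be simple, $\lambda=\bar\lambda_{i,h}$ and $H\le H_0$, where $H_0$ is small and depends also on $i$. Let the shifts be real and satisfy, for some $\delta_0>0$,
\[
H^2|\lambda-\sigma_j|\le1,\qquad|\bar\lambda_{m,h}-\sigma_j|\ge\delta_0\bar\lambda_{m,h}\quad\text{for all }m\ne i .
\]
Then the error $e_\ell=u-\mathcal E_{X_\ell}u$ of Algorithm 1 satisfies $\|e_\ell\|_a\le C^{\ell+1}\Theta_\ell$, where $C$ depends also on $i$ and $\delta_0$. If in addition $H/h\ge\kappa_\ell^2$, then
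\begin{equation}\label{exact}
\|e_\ell\|_a\approx\delta_a(u,\K_\ell)\approx\Theta_\ell,\qquad\|e_\ell\|_b\approx H\Theta_\ell,\qquad\lambda^{(\ell)}-\lambda\approx\Theta_\ell^2,
\end{equation}
with constants depending also on $i$, $\delta_0$ and $\ell$.
\end{theorem}
\begin{proof}
Lemma \ref{ritz} and \eqref{jackson} give $\|e_j\|_a\le C\Theta_0$ for all $j\ge0$. So we may assume $\|e_j\|_a^2\le1/2$. Write $e_{j-1}=\tau u+f$, where $\tau=a(e_{j-1},u)=\|e_{j-1}\|_a^2$. Then $f$ is orthogonal to $u$ in both inner products, and $\|f\|_b\le\|e_{j-1}\|_b$. The space $X_j$ contains $V_H$ and the vector
\[
(\lambda-\sigma_j)R(\sigma_j)(u-e_{j-1})=(1-\tau)u-(\lambda-\sigma_j)R(\sigma_j)f .
\]
By \eqref{jackson} and the assumption on the shifts,
\[
\delta_a(u,X_j)\le2|\lambda-\sigma_j|\,\eta\,\|A_hR(\sigma_j)f\|_b\le2\delta_0^{-1}|\lambda-\sigma_j|\,\eta\,\|e_{j-1}\|_b .
\]
Lemma \ref{ritz} and \eqref{reg} now give $\|e_j\|_a\le C\gamma_j\|e_{j-1}\|_a$ and $\|e_j\|_b\le CH\|e_j\|_a$. This proves the upper bounds for $e_\ell$. The lower bounds follow from $X_\ell\subset\K_\ell$ and Theorem \ref{lower}. For small $H$, the eigenvalue estimate follows from the identity
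\[
(\lambda^{(\ell)}-\lambda)\,\|u-e_\ell\|_b^2=\|e_\ell\|_a^2-\lambda\|e_\ell\|_b^2 .\qedhere
\]
\end{proof}

\begin{remark}
For $\sigma_j=0$, the three orders in \eqref{exact} are $H^{2\ell+1}$, $H^{2\ell+2}$ and $H^{4\ell+2}$. The method of \cite{DWXZ} for the first $k$ eigenpairs also stays in $\K_\ell$ when it is started in $V_H$. Hence, for $H/h\ge\kappa_\ell^2$, the powers of $H$ in its error estimates cannot be raised either, however large $k$ is. This conclusion does not require simple eigenvalues.
\end{remark}

\begin{remark}
For a fixed eigenvalue index, a round gains more than two powers of $H$ only if its shift tends to $\lambda$. For example, take all shifts equal to the coarse eigenvalue $\lambda^{(0)}$ in Theorem \ref{alg}. Then $\lambda^{(0)}-\lambda\approx H^2$, and the exact order in the energy norm is $4\ell+1$. A multiplication by $A_h$ gains no power of $H$.

For distinct finite shifts, the resolvent identity gives $\K_\ell=V_H+\sum_jR(\sigma_j)V_H$, so these rounds can run at the same time. Each shift still counts towards $\ell$. When only one matrix is used, $\ell$ is the number of sequential stages.
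\end{remark}

\begin{remark}
A condition on $H/h$ which grows with $\ell$ is necessary. Consider $-u''=\lambda u$ on $(0,1)$, with linear elements on uniform meshes of sizes $H\le1/2$ and $h=H/n$. Let $v\in V_H$ interpolate $\sin\pi x$. Its $a$-product with the $m$-th fine eigenfunction is proportional to $\sum_k\sin(\pi kH)\sin(m\pi kH)$. This sum vanishes unless $m\equiv\pm1\pmod{2/H}$. So $v$ is a combination of $n$ eigenfunctions with distinct eigenvalues, and the first one occurs with a nonzero coefficient. Hence the first fine eigenfunction belongs to the unshifted space $\K_{n-1}$.
\end{remark}

\section{The application to the Laplace problem and to the number of rounds}
In this section, we first improve the constants of Theorem \ref{lower} for a model problem. We then use the dependence on $\ell$ to count the rounds needed for a given accuracy.

\subsection{Laplace eigenvalue problem on a regularly refined mesh}
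In the setting of the two-grid experiments of \cite{DWXZ}, a local argument gives an explicit condition on $H/h$ which is linear in $\ell$.

\begin{theorem}\label{laplace}
Let $d=2$, $\mathcal A=I$ and $\rho=1$. Divide every coarse triangle regularly into $n^2$ congruent triangles, and let $V_h$ be the linear finite element space on this mesh. There are constants $c_0$ and $C$ such that, if $n\ge4(\ell+1)$ and $\lambda H^2\le c_0$, then \eqref{lowerbound} holds for all shifts with $\kappa_\ell=C(\ell+1)$.
\end{theorem}
\begin{proof}
We construct a function which is orthogonal to $\K_\ell$ but not to $u$. Fix $K\in\mathcal T_H$ and put $\omega=2|K|/n^2$. The fine nodes in $K$ have barycentric coordinates $(i_1,i_2,i_3)/n$. We identify such a node with $(i_1,i_2)\in\mathbb Z^2$ and call $\min\{i_1,i_2,i_3\}$ its depth. Let $G_s$ be the space of lattice functions supported on the nodes of depth at least $s$. We regard $G_1$ as the subspace of $V_h$ of functions vanishing outside $K$. For $z\in V_h$ and $\psi\in G_1$,
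\begin{equation}\label{stencil}
a(z,\psi)=\omega\langle z,\mathsf S\psi\rangle,\qquad b(z,\psi)=\omega\langle z,\mathsf M\psi\rangle .
\end{equation}
Here $\langle\cdot,\cdot\rangle$ is the Euclidean product of nodal values, with norm $\|\cdot\|$, and $\mathsf S$, $\mathsf M$ are convolutions with real symmetric seven-point stencils. The entries of $\mathsf M$ are nonnegative with sum one. Those of $\mathsf S$ are $O(n^2/H^2)$ with sum zero. The two operators commute and map $G_{s+1}$ into $G_s$. Hence \eqref{stencil} gives
\begin{equation}\label{commute}
A_h\mathsf M\zeta=\mathsf S\zeta,\qquad\forall\zeta\in G_2 .
\end{equation}

Put $\mathsf Q_j=\mathsf S-\bar\sigma_j\mathsf M$ for finite $\sigma_j$, and $\mathsf Q_j=\mathsf M$ otherwise. We claim that $Z_j=\mathsf Q_1\cdots\mathsf Q_jG_{j+1}$ is $a$-orthogonal to $\K_j$. This holds for $j=0$, because coarse functions have constant gradient on $K$. For $j\ge1$, an element of $Z_j$ has the form $\mathsf Q_j\zeta$, with $\zeta\in G_2$ and $\mathsf M\zeta,\mathsf S\zeta\in Z_{j-1}$. By induction it is orthogonal to $\K_{j-1}$. By \eqref{commute}, the adjoint of $R(\sigma_j)$ maps it to $\mathsf M\zeta$ or $\mathsf S\zeta$, so it is orthogonal to $R(\sigma_j)\K_{j-1}$ as well. This proves the claim. Repeated use of \eqref{commute} also gives
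\begin{equation}\label{pairing}
a(u,\mathsf Q_1\cdots\mathsf Q_\ell\psi)=\lambda\,b(u,\mathsf M^\ell\psi)\prod_{\sigma_j\ne\infty}(\lambda-\sigma_j),\qquad\forall\psi\in G_{\ell+1}.
\end{equation}

We now choose $\psi$. Let $s=\lfloor n/3\rfloor-\ell-1\ge0$, so that $s+1\ge n/12$. Put $m_0=\lfloor s/4\rfloor$ and $m_1=\lfloor s/(8\ell+8)\rfloor$. Let $\beta_m$ be the uniform probability vector on $\{-m,\dots,m\}^2$. Convolve $\omega^{-1}\beta_{m_0}$ with $2\ell+2$ copies of $\beta_{m_1}$, and let $\psi$ be the result, centred at a node of depth $\lfloor n/3\rfloor$. Since $2m_0+2m_1(2\ell+2)\le s$, we have $\psi\in G_{\ell+1}$.

For $\vartheta\in[-\pi,\pi]^2$, the Fourier symbols satisfy
\[
|\widehat{\mathsf M}|\le1,\qquad|\widehat{\mathsf S}|\le Cn^2H^{-2}|\vartheta|^2,\qquad
|\widehat\beta_{m_1}|\le\min\Big\{1,\frac{C(\ell+1)}{n|\vartheta|}\Big\}.
\]
Thus $|\widehat{\mathsf S}|\,|\widehat\beta_{m_1}|^2\le\Lambda:=C(\ell+1)^2H^{-2}$, where we take $C\ge1$. Define
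\[
w_K=\mathsf Q_1\cdots\mathsf Q_\ell\psi,\qquad g_K=\mathsf M^\ell\psi,\qquad\Gamma=\prod_{\sigma_j\ne\infty}(\Lambda+|\sigma_j|).
\]
Since $\|\beta_{m_0}\|\le C/n$, Parseval's identity gives
\begin{equation}\label{norms}
\sqrt\omega\|w_K\|\le C\Gamma/H,\qquad\sqrt\omega\|\mathsf Sw_K\|\le C\Lambda\Gamma/H,\qquad\|g_K\|_0\le C/H .
\end{equation}

Let $u_K=b(u,g_K)$ and $U=(\sum_Ku_K^2)^{1/2}$. Since $\int_Kg_K=1$, the Poincar\'e inequality and \eqref{norms} give $\|u-u_K\|_{0,K}\le CH|u|_{1,K}$. Hence $\lambda^{-1/2}\le CHU+CH$. For a small $c_0\le1$, this implies $HU\ge c\lambda^{-1/2}$.

Set $w=\sum_Ku_Kw_K$. By \eqref{stencil}, \eqref{norms} and the equivalence of $\|\cdot\|_{0,K}$ with the scaled nodal norm,
\[
\|w\|_b\le C\Gamma U/H,\qquad\|A_hw\|_b\le C\Lambda\Gamma U/H,\qquad\|w\|_a\le C\sqrt\Lambda\,\Gamma U/H .
\]
For $y\in\K_\ell$, the claim and \eqref{pairing} give $|a(u-y,w)|=\lambda U^2\prod_{\sigma_j\ne\infty}|\lambda-\sigma_j|$. Therefore
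\[
\min\big\{\sqrt\Lambda\,\|u-y\|_a,\ \Lambda\|u-y\|_b\big\}\ge c\sqrt\lambda\prod_{\sigma_j\ne\infty}\frac{|\lambda-\sigma_j|}{\Lambda+|\sigma_j|}.
\]
Since $\lambda\le\Lambda$, each factor in the product is at least $\gamma_j/(3\Lambda H^2)$. The theorem follows.
\end{proof}

\subsection{The number of unshifted rounds}
From now on all shifts are zero, and $\lambda=\bar\lambda_{i,h}$ with $i$ fixed. For fixed $\ell$ and small $H$, Theorem \ref{lower} shows that $\delta_a(u,\K_\ell)\lesssim h$ is possible only if
\[
H\lesssim h^{1/(2\ell+1)},
\]
with constants depending on $\ell$. (If $H/h<\kappa_\ell^2$, this inequality holds trivially.) For $\ell=1$ and a regular problem, the estimate of \cite{XuZhou} allows $H\approx h^{1/2}$, and one augmented subspace step allows $H\approx h^{1/3}$. No use of one round of unshifted solves allows a coarser mesh. The last theorem lets $\ell$ grow.

\begin{theorem}\label{rounds}
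Assume \eqref{reg} and $\rho\in W^{1,\infty}(\Omega)$. Fix $i$ and $\beta\ge1$, and let $L$ be the least $\ell$ with $\delta_a(u,\K_\ell)\le h^\beta$. If $H\le H_0$ and $h\le H^2$, then
\begin{equation}\label{count}
L\approx\frac{\log(1/h)}{\log(1/H)+\log\log(1/h)},\qquad
2L+1\ge\frac{\beta\log(1/h)}{\log(1/H)+10\log\log(1/h)+C}.
\end{equation}
Here $H_0$ and the constants depend also on $i$ and $\beta$.
\end{theorem}
\begin{proof}
For small $H_0$ we have $\lambda\le2\lambda_i$. Theorem \ref{upper} gives $\delta_a(u,\K_\ell)\le(CH)^{2\ell+1}\le H^\ell$. Hence $L\lesssim\log(1/h)/\log(1/H)$.

A second upper bound comes from the classical argument for superlinear convergence of Krylov methods. Fix $k\ge i$ with $\lambda_{k+1}\ge4\lambda_i$. Let $Y$ be the span of the first $k$ fine eigenfunctions, with $a$-orthogonal projection $\mathcal P_Y$. For small $H_0$, \eqref{jackson} shows that $\mathcal P_Y\mathcal P_H$ differs from the identity on $Y$ by at most $1/2$ in norm. So there is $v\in V_H$ with $\mathcal P_Yv=u$ and $\|v\|_a\le2$. Put $\mu_m=1/\bar\lambda_{m,h}$, with $\mu_m=0$ for $m>\dim V_h$, and
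\[
\varphi(z)=\prod_{m=k+1}^{k+\ell}\frac{z-\mu_m}{\lambda^{-1}-\mu_m}.
\]
Then $\varphi(A_h^{-1})v\in\K_\ell$ and $\varphi(A_h^{-1})u=u$. For every $j>k$ we have $|\varphi(\mu_j)|\le\prod_{m=k+1}^{k+\ell}2\lambda\mu_m$. Since $\mu_m\le Cm^{-2/d}$,
\begin{equation}\label{super}
\delta_a(u,\K_\ell)\le2C^\ell(\ell!)^{-2/d}.
\end{equation}
Thus also $L\lesssim\log(1/h)/\log\log(1/h)$. The two bounds together give the upper estimate for $L$ in \eqref{count}.

In particular, $\kappa_L\le C\log^{10}(1/h)$. For small $H_0$, this gives $\kappa_L^2\le h^{-1/2}\le H/h$. So Theorem \ref{lower} applies with $\ell=L$ and yields $h^\beta\ge(\sqrt\lambda H/\kappa_L)^{2L+1}$. Taking logarithms proves the second estimate in \eqref{count}. The same inequality excludes $L=0$, because $h^\beta\le H^2$. Hence $L\ge(2L+1)/3$, and the lower estimate for $L$ follows.
\end{proof}

\begin{remark}
Let $\lambda_i$ be simple, and let $L'$ be the number of steps which Algorithm 1 needs for the accuracy $h^\beta$. By Theorem \ref{alg},
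\[
2L'-1\le\frac{\beta\log(1/h)}{\log(1/H)-C}.
\]
If $H\to0$ and $\log\log(1/h)=o(\log(1/H))$, then \eqref{count} gives $L\le L'\le(1+o(1))L+1$. In this range the augmented subspace method is optimal including the leading constant, up to one step. On the other hand, \eqref{super} shows that $\kappa_\ell$ must grow at least like a positive power of $\ell$. We do not claim that the exponent $10$ is the best one.
\end{remark}

\section{Concluding remarks}
We have determined, up to constants depending on the number of rounds, how well the block rational Krylov space of a linear coarse space approximates a low eigenfunction of a regular problem when $H/h$ is large. Each round contributes the factor $\min\{1,H^2|\lambda-\sigma|\}$. For a simple eigenvalue and the shifts of Theorem \ref{alg}, the augmented subspace method obtains this factor with a single solve.

A higher order per round therefore requires shifts tending to the eigenvalue, or an ingredient outside the model \eqref{krylov}. Examples are intermediate meshes, local postprocessing and starting vectors outside $V_H$. Our lower bounds do not cover coarse spaces of higher degree, nor a fine space of fixed degree on the coarse mesh itself.

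\begin{thebibliography}{99}
\bibitem{BN} A. Bakshi and S. Narayanan, Krylov methods are (nearly) optimal for low-rank approximation, arXiv:2304.03191, 2023.
\bibitem{BS} S. Brenner and L. R. Scott, The Mathematical Theory of Finite Element Methods, 3rd ed., Springer, 2008.
\bibitem{DWXZ} H. Dang, Y. Wang, H. Xie and C. Zhou, Enhanced error estimates for augmented subspace method, arXiv:2106.00548, 2021.
\bibitem{GWXZ} Z. Guan, Y. Wang, H. Xie and C. Zhou, Enhanced error estimates for augmented subspace method with Crouzeix--Raviart element, arXiv:2405.00399, 2024.
\bibitem{Hayman} W. K. Hayman, The local growth of power series: a survey of the Wiman--Valiron method, Canad. Math. Bull., 17 (1974), 317--358.
\bibitem{HuCheng} X. Hu and X. Cheng, Acceleration of a two-grid method for eigenvalue problems, Math. Comp., 80 (2011), 1287--1301.
\bibitem{Knyazev} A. V. Knyazev, Toward the optimal preconditioned eigensolver: locally optimal block preconditioned conjugate gradient method, SIAM J. Sci. Comput., 23 (2001), 517--541.
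\bibitem{LinXie} Q. Lin and H. Xie, A multi-level correction scheme for eigenvalue problems, Math. Comp., 84 (2015), 71--88.
\bibitem{LXX} Q. Lin, H. Xie and J. Xu, Lower bounds of the discretization error for piecewise polynomials, Math. Comp., 83 (2014), 1--13.
\bibitem{Ruhe} A. Ruhe, Rational Krylov sequence methods for eigenvalue computation, Linear Algebra Appl., 58 (1984), 391--405.
\bibitem{SER} M. Simchowitz, A. El Alaoui and B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, Proc. 50th ACM Symposium on Theory of Computing, 2018.
\bibitem{Sorensen} D. C. Sorensen, Implicit application of polynomial filters in a $k$-step Arnoldi method, SIAM J. Matrix Anal. Appl., 13 (1992), 357--385.
\bibitem{VP} P. Van\v ek and I. Pultarov\'a, Convergence theory for the exact interpolation scheme with approximation vector as the first column of the prolongator and Rayleigh quotient iteration nonlinear smoother, Appl. Math., 62 (2017), 49--73.
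\bibitem{XZO} H. Xie, L. Zhang and H. Owhadi, Fast eigenpairs computation with operator adapted wavelets and hierarchical subspace correction, SIAM J. Numer. Anal., 57 (2019), 2519--2550.
\bibitem{XXZ} F. Xu, H. Xie and N. Zhang, A parallel augmented subspace method for eigenvalue problems, arXiv:1908.10251, 2019.
\bibitem{XuZhou} J. Xu and A. Zhou, A two-grid discretization scheme for eigenvalue problems, Math. Comp., 70 (2001), 17--25.
\bibitem{YangBi} Y. Yang and H. Bi, Two-grid finite element discretization schemes based on shifted-inverse power method for elliptic eigenvalue problems, SIAM J. Numer. Anal., 49 (2011), 1602--1624.
\end{thebibliography}
\end{document}
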